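\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TX}{\mathcal{X}}
\newcommand{\TY}{\mathcal{Y}}
\newcommand{\TZ}{\mathcal{Z}}
\newcommand{\TP}{\mathcal{P}}
\newcommand{\TK}{\mathcal{K}}
\newcommand{\TC}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\overset{\mathcal{D}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{LSH via Tensorized Random Projection:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-sensitive hashing (LSH) of tensor data becomes affordable when the
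Gaussian projection vector is replaced by a random tensor of rank $R$ in CP or
tensor train (TT) format. The main theorem of Verma and Pratap
(arXiv:2402.07189) asserts that such a projection is asymptotically normal
whenever the input is large and $R$ is not too large. That statement is false,
so it cannot be proved at full strength: the all-ones tensor refutes it and the
collision formulas derived from it. We prove a corrected theorem by one short
argument, which treats both formats and uses Taylor's formula, Wick's formula
and the Cauchy--Schwarz inequality. For tensors of fixed order $N$, under the
regularity assumptions of the original proof, our condition is necessary and
sufficient, so it covers every case in which the original conclusion is true.
For growing $N$, the TT projection is asymptotically normal on all inputs exactly
when $R/N\to\infty$, while the CP projection needs $R$ of about $2.07^N$.
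\end{abstract}

\section{Introduction}

Locality-sensitive hashing~\cite{IM} answers approximate nearest neighbour
queries with hash functions under which close points collide more often than
distant ones. The standard families are E2LSH~\cite{DIIM} for Euclidean distance
and sign random projection (SRP)~\cite{Cha} for cosine similarity. Each rounds
the inner product of the input with a Gaussian vector.

For an input $\TX\in\R^{d_1\times\cdots\times d_N}$, that vector has
$D=d_1\cdots d_N$ entries, which is prohibitive for large $N$. Verma and
Pratap~\cite{VP} proposed to use instead the random CP and TT tensors $\TP$ of
Rakhshan and Rabusseau~\cite{RR20,RR21}. This gives four hash families:
CP-E2LSH, TT-E2LSH, CP-SRP and TT-SRP. Their analysis rests on the following
assertion about
\[
 W(\TX)=\langle\TP,\TX\rangle/\|\TX\|_F .
\]

\begin{claim}[{\cite[Theorems 4 and 6]{VP}}]
Suppose that the entries of $\TX$ have finite second moments, that
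$D\to\infty$, and that
\begin{equation}\label{eq:vp}
 A\,N^{4/5}=o\big(D^{(3N-8)/(10N)}\big),\qquad
 A=\begin{cases}R^{1/2}&\text{for CP},\\ R^{(N-1)/2}&\text{for TT}.\end{cases}
\end{equation}
Then $W(\TX)\tod\Nor(0,1)$.
\end{claim}

The proofs in~\cite{VP} treat $\TX$ as deterministic. They also use that the
$d_n$ are equal, that the entries are bounded, and that $\|\TX\|_F^2/D$ stays
away from zero. We call such inputs \emph{regular}.

The Claim fails even for regular inputs. If $R=1$ and $\TX$ is the all-ones
tensor, then $W(\TX)$ is a product of $N$ independent normalized sums, and for
fixed $N$ it tends to a product of $N$ Gaussians. What produces normality is a
large rank of $\TP$, or a large effective rank of every unfolding of $\TX$. We
measure these by
\begin{equation}\label{eq:eta}
 \eta=\begin{cases}3^{N-1}/R&\text{for CP},\\
 (1+2/R)^{N-1}-1&\text{for TT},\end{cases}
 \qquad
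 \kappa(\TX)=\max_{\emptyset\ne S\subsetneq[N]}
 \frac{\|\TX_S^T\TX_S\|_F^2}{\|\TX\|_F^4}\le1,
\end{equation}
where $\TX_S$ is the unfolding whose rows are indexed by the modes in $S$.

\medskip\noindent We make the following contributions.
\begin{itemize}
\item We disprove the Claim, its bivariate versions and the four collision
formulas, that is, Theorems 4--11 of~\cite{VP} (Theorem~\ref{thm:false}).

\item We prove that $W(\TX)\tod\Nor(0,1)$ whenever $\eta\,\kappa(\TX)\to0$,
with no other assumption. This and the corrected collision formulas
(Theorems~\ref{thm:e2lsh} and~\ref{thm:srp}) follow from a single inequality
(Theorem~\ref{thm:main}). For fixed $N$ and regular inputs the condition is
also necessary (Theorem~\ref{thm:iff}).

\item For growing $N$ we do not characterize the individual inputs that have a
normal limit. We do determine the rank needed to handle all inputs
(Theorem~\ref{thm:rank}). We also show that the CP Claim holds, even without
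\eqref{eq:vp}, when one averages over data with centred i.i.d.\ entries
(Theorem~\ref{thm:random}).
\end{itemize}

\noindent\textbf{Organization of the paper:} Section~\ref{sec:related} reviews
earlier results and identifies the ideas we borrow.
Section~\ref{sec:background} fixes definitions and lists the standard facts we
use. The proofs are in Section~\ref{sec:analysis}, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{LSH for Euclidean distance and cosine similarity}

Datar \emph{et al.}~\cite{DIIM} computed the collision probability of E2LSH.
Charikar~\cite{Cha} obtained that of SRP from the hyperplane rounding of
Goemans and Williamson~\cite{GW}. These formulas transfer to any projection that
is asymptotically normal, an approach used for sparse projections by Li
\emph{et al.}~\cite{LHC} and for tensors in~\cite{VP}. We keep this plan and the
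hash functions of~\cite{VP}, whose space and time bounds as functions of $R$ are
unaffected. We replace the four applications of Janson's dependency graph
theorem~\cite{Jan} in~\cite{VP}, which are invalid (Remark~\ref{rem:graph}). We
know of no earlier correction.

\subsection{Moments of tensorized projections}

Rakhshan and Rabusseau~\cite{RR20,RR21} bounded fourth moments of these
projections, and the factors $3^{N-1}$ and $(1+2/R)^{N-1}$ come from their work.
Meyer and Avron~\cite{MA} expressed the variance of a quadratic form in a
rank-one Gaussian tensor through partial traces, and showed that it dominates
the Rademacher variance. Our moment calculation is of the same kind.
Conditioning on the last TT core is used for moment bounds by Bujanovi\'c
\emph{et al.}~\cite{BKO}. They, and Cazeaux \emph{et al.}~\cite{CDF}, show that
TT ranks linear in $N$ suffice for sketching. The mechanism of our first
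counterexample is known as overwhelming orthogonality; see Meyer
\emph{et al.}~\cite{MSW} and Cama\~no \emph{et al.}~\cite[Section~5.2]{CEMT}.

\subsection{Normal approximation}

Wesel and Batselier~\cite{WB} proved Gaussian limits for CP and TT models on
fixed rank-one inputs as the ranks tend to infinity; see also~\cite{GD}. For
multilinear forms of fixed degree there is a general fourth moment theory, due
to de Jong~\cite{dJ}, Nualart and Peccati~\cite{NP}, Nourdin
\emph{et al.}~\cite{NPR}, and D\"obler and Krokowski~\cite{DK}. Our criterion at
fixed $N$ is an instance of the contraction criterion of~\cite{NP,NPR}, and our
necessity proof adapts the fourth moment expansion of~\cite{NP}.

That theory relies on martingale limit theorems, stochastic calculus or Stein's
method. We need none of these, because our form is linear in its last factor and
one conditioning suffices. The resulting bound is explicit in $N$.
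Table~\ref{tab} compares the statements. Thresholds like those of
Theorem~\ref{thm:rank} are familiar for sums of random
products~\cite{BBM,Kab} and for products of random matrices~\cite{HN}.

\begin{table}[ht]
\centering\small
\caption{Conditions for asymptotic normality of the projection.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Result & Inputs & Condition & Status\\
\midrule
\cite{VP}, CP and TT & regular & Equation~\eqref{eq:vp} & not sufficient\\
\cite{WB}, CP and TT & fixed, rank one & $R\to\infty$ & sufficient\\
Theorem~\ref{thm:main}, CP and TT & arbitrary & $\eta\,\kappa(\TX)\to0$ & sufficient\\
Theorem~\ref{thm:iff}, CP and TT & regular, $N$ fixed & $\kappa(\TX)/R\to0$ & necessary and sufficient\\
Theorem~\ref{thm:rank}, TT & worst case & $R/N\to\infty$ & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\textbf{Notations:} Throughout, $N\ge2$ and $[N]=\{1,\dots,N\}$. The symbols
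$\circ$ and $\otimes$ denote outer and Kronecker products. A \emph{sign} is a
uniform random element of $\{-1,1\}$. The variables $\gamma,\gamma_1,\gamma_2,\dots$
are independent standard Gaussians, and $m_p=\E|\gamma|^p$. Limits are taken
along sequences in which $N$, $R$, the $d_n$ and the inputs may all vary. Inputs
are deterministic except in Section~\ref{sec:random}, and a tensor is assumed
nonzero whenever we divide by its norm.

\subsection{Locality Sensitive Hashing}

\begin{definition}[\cite{IM}]
A random hash function is \emph{$(r_1,r_2,P_1,P_2)$-sensitive}, where $r_1<r_2$
and $P_1>P_2$, if points at distance at most $r_1$ collide with probability at
least $P_1$, and points at distance at least $r_2$ collide with probability at
most $P_2$.
\end{definition}

Given a random tensor $\TP$, a width $w>0$ and an independent uniform
$b\in[0,w]$, the E2LSH and SRP hash functions are
\[
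 g(\TX)=\Big\lfloor\frac{\langle\TP,\TX\rangle+b}{w}\Big\rfloor,
 \qquad h(\TX)=\mathbf 1\{\langle\TP,\TX\rangle>0\}.
\]
Suppose that $\TP$ has independent standard Gaussian entries. Then two inputs at
angle $\theta$ collide under $h$ with probability $1-\theta/\pi$~\cite{GW,Cha}.
Two inputs at distance $r$ collide under $g$ with probability~\cite{DIIM}
\[
 p(r)=\E\,(1-r|\gamma|/w)_+
 =\int_0^w\frac1r f\Big(\frac tr\Big)\Big(1-\frac tw\Big)\,dt,
\]
where $f$ is the density of $|\gamma|$.

\subsection{Tensors}

For $S\subseteq[N]$, let $q_S(\TX)=\|\TX_S^T\TX_S\|_F^2$. This is the sum of the
fourth powers of the singular values of $\TX_S$. Put
\[
 \nu(\TX)=\max_{\emptyset\ne S\subsetneq[N]}q_S(\TX)^{1/4},
 \qquad\text{so that}\qquad \kappa(\TX)=\nu(\TX)^4/\|\TX\|_F^4 .
\]
As a maximum of Schatten $4$-norms, $\nu$ is a norm. A \emph{slice} of $\TX$ is
obtained by fixing one index. We write $\tau(\TX)$ for the largest squared
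Frobenius norm of a slice, divided by $\|\TX\|_F^2$. Regular inputs with mode
dimension $d$ have $\tau(\TX)=O(1/d)$.

\subsection{Tensorized random projection}

\begin{definition}[\cite{RR20,RR21}]\label{def:P}
The CP-Rademacher and TT-Rademacher tensors of rank $R$ have, respectively, the
entries
\[
 \TP[i_1,\dots,i_N]=\frac1{\sqrt R}\sum_{r=1}^R\prod_{n=1}^N
 \mathbf a^{(n)}_r[i_n],\qquad
 \TP[i_1,\dots,i_N]=\frac{\mathbf G^{(1)}_{i_1}\cdots\mathbf G^{(N)}_{i_N}}
 {\sqrt{R^{N-1}}}.
\]
Here $\mathbf G^{(1)}_i$ is $1\times R$, $\mathbf G^{(N)}_i$ is $R\times1$, and
the other matrices are $R\times R$. All entries of the vectors
$\mathbf a^{(n)}_r$ and the matrices $\mathbf G^{(n)}_i$ are independent signs.
\end{definition}

Unless a format is named, $\TP$ denotes either tensor. To treat both at once,
define a tensor $\TK$ of order $N$ whose nonzero entries are
\begin{align*}
 \TK[r,\dots,r]&=R^{-1/2}&&\text{for CP},\\
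 \TK[r_1,(r_1,r_2),\dots,(r_{N-2},r_{N-1}),r_{N-1}]&=R^{-(N-1)/2}&&\text{for TT},
\end{align*}
with $r,r_n\in[R]$. In the TT case the inner modes are indexed by $[R]^2$. List
the signs of the $n$-th factor of $\TP$ as a vector $\eps^{(n)}$, indexed by
pairs $j_n=(i_n,\beta_n)$ where $\beta_n$ is the $n$-th index of $\TK$. Then
Definition~\ref{def:P} says that
\begin{equation}\label{eq:form}
 \langle\TP,\TX\rangle=\sum_{j_1,\dots,j_N}\TC[j_1,\dots,j_N]\,
 \eps^{(1)}_{j_1}\cdots\eps^{(N)}_{j_N},\qquad \TC=\TX\otimes\TK .
\end{equation}
Distinct products of distinct signs are orthonormal and $\|\TK\|_F=1$, so
$\E\langle\TP,\TX\rangle^2=\|\TC\|_F^2=\|\TX\|_F^2$.

\subsection{Central limit theorems and moments}

We use L\'evy's continuity theorem and the classical central limit theorems of
Lindeberg and Lyapunov. Let $\Pi=\{12|34,\ 13|24,\ 14|23\}$ be the set of
pairings of $\{1,2,3,4\}$, and let $1234$ be the partition with one block. A
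quadruple \emph{respects} a partition if it is constant on each block. Wick's
formula~\cite{Iss} states that $\E[\gamma_a\gamma_b\gamma_c\gamma_d]$ is the
number of pairings respected by $(a,b,c,d)$.

The next lemma is standard. It is not needed for Theorem~\ref{thm:main} or for
the collision formulas.

\begin{lemma}\label{lem:kh}
For $p\ge2$ we have $\E|W(\TX)|^p\le m_p^N$.
\end{lemma}
\begin{proof}
The sharp Khintchine inequality~\cite{Haa} states that
$\E|\sum_j v_j\eps_j|^p\le m_p(\sum_jv_j^2)^{p/2}$ for real $v_j$, independent
signs $\eps_j$ and $p\ge2$. If the $v_j$ are random and independent of the
signs, the triangle inequality in $L^{p/2}$ then gives
$\|\sum_jv_j\eps_j\|_{L^p}^2\le m_p^{2/p}\sum_j\|v_j\|_{L^p}^2$. Apply this to
each of the $N$ modes in \eqref{eq:form}.
\end{proof}

\section{Analysis}\label{sec:analysis}

We first refute the Claim. We then prove its replacement and deduce the
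guarantees for the four hash families.

\subsection{Counterexamples}

When every mode has dimension two, the Claim fails for every rank that it allows.

\begin{theorem}\label{thm:false}
Let $d_1=\dots=d_N=2$ and $N\to\infty$, and let $\TX$ be the all-ones tensor.
For any ranks satisfying \eqref{eq:vp}, for example $R=1$, we have
$\Pr[\langle\TP,\TX\rangle=0]\to1$. Hence $W(\TX)\tod0$. Moreover $\TX$ and
$-\TX$ collide under both $g$ and $h$ with probability tending to $1$, whereas
$1-\theta/\pi=0$ and, for fixed $w$, $p(r)\to0$.
\end{theorem}
\begin{proof}
For CP,
\[
 \langle\TP,\TX\rangle=\frac1{\sqrt R}\sum_{k=1}^R\prod_{n=1}^N
 \big(\mathbf a_k^{(n)}[1]+\mathbf a_k^{(n)}[2]\big).
\]
Each product is nonzero with probability $2^{-N}$. Since \eqref{eq:vp} gives
$R=o(2^{3N/5})$, all the products vanish with probability at least
$1-R2^{-N}\to1$. For TT, \eqref{eq:vp} gives $R^{(N-1)/2}=o(2^{3N/10})$. This
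forces $R=1$ eventually, and then the two formats coincide. Finally, $\TX$ and
$-\TX$ have $\theta=\pi$ and $r=2^{N/2+1}\to\infty$.
\end{proof}

\begin{remark}
The failure also occurs at fixed order. Take $N=3$, $R=1$ and $d_n=d\to\infty$
with $4\mid d$, so that \eqref{eq:vp} holds. Let $\TX$ be the all-ones tensor.
Then $W(\TX)\tod\gamma_1\gamma_2\gamma_3$, which is not normal.

For SRP, let $\TY=\mathbf y\circ\mathbf y\circ\mathbf y$, where
$\mathbf y\in\{-1,1\}^d$ has $d/4$ negative entries. In each mode the two
normalized sums tend to Gaussians of correlation $1/2$, whose signs have
correlation $1/3$. The collision probability therefore tends to
$\frac12(1+3^{-3})=\frac12+\frac1{54}$. But $\cos\theta=1/8$, so
$1-\theta/\pi>\frac12+\frac1{8\pi}$.

For E2LSH, take $\TY=-\TX$ and $w=ar$. By \eqref{eq:coll} below, the collision
probability tends to $1-\E\min(|\gamma_1\gamma_2\gamma_3|,a)/a$, while
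$p(r)=1-\E\min(|\gamma|,a)/a$. These differ for large fixed $a$, because
$m_1^3\ne m_1$.
\end{remark}

\begin{remark}\label{rem:graph}
The proofs in~\cite{VP} assign to the entries of $\TP$ a dependency graph of
degree $\sum_n(d_n-1)$. This counts the entries that differ from a given one in
exactly one index. Janson's theorem requires any two disjoint \emph{sets} of
variables with no edge between them to be independent. However, for $N=3$ and
$R=1$,
\[
 \TP[1,1,1]=\TP[1,2,2]\,\TP[2,1,2]\,\TP[2,2,1],
\]
so an entry is determined by three of its non-neighbours.
\end{remark}

\subsection{Asymptotic normality}

Our main result compares the characteristic function of the projection with the
Gaussian one. The idea is that, given the first $N-1$ factors, the projection is
a weighted sum of independent signs. It suffices to show that the weights are
small and that the sum of their squares is nearly constant.

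\begin{theorem}\label{thm:main}
For every $N\ge2$, every $R\ge1$ and every $\TX\in\R^{d_1\times\cdots\times d_N}$,
\begin{equation}\label{eq:main}
 \Big|\E\,e^{\ii\langle\TP,\TX\rangle}-e^{-\|\TX\|_F^2/2}\Big|
 \le\frac13\,\eta\,\nu(\TX)^4 .
\end{equation}
Consequently $W(\TX)\tod\Nor(0,1)$ whenever $\eta\,\kappa(\TX)\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: condition on the first $N-1$ factors.}
Write \eqref{eq:form} as $\sum_jv_j\eps^{(N)}_j$, where the $v_j$ depend only on
$\eps^{(1)},\dots,\eps^{(N-1)}$. Put $V=\sum_jv_j^2$ and $Q=\sum_jv_j^4$. Then
$\E V=\|\TX\|_F^2$ and $\E e^{\ii\langle\TP,\TX\rangle}=\E\prod_j\cos v_j$.

Both $\cos x$ and $e^{-x^2/2}$ lie between $1-x^2/2$ and $1-x^2/2+x^4/8$, and
both have modulus at most $1$. Hence $|\prod_j\cos v_j-e^{-V/2}|\le Q/8$.
Taylor's formula for $e^{-x/2}$ about $\E V$ gives
$|\E e^{-V/2}-e^{-\E V/2}|\le\Var(V)/8$. So the left side of \eqref{eq:main} is
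at most
\begin{equation}\label{eq:step1}
 \big(\Var(V)+\E Q\big)/8 .
\end{equation}

\emph{Step 2: expand the two moments.}
Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be a word with
$\sigma_1,\dots,\sigma_{N-1}\in\Pi$ and $\sigma_N\in\Pi\cup\{1234\}$. For a
tensor $\TZ$ of order $N$, define
\[
 \TZ(\sigma)=\sum\TZ[I^1]\,\TZ[I^2]\,\TZ[I^3]\,\TZ[I^4],
\]
summing over the multi-indices whose $n$-th coordinates respect $\sigma_n$ for
every $n$. A quadruple of pairs respects a partition exactly when both of its
components do, so $\TC(\sigma)=\TX(\sigma)\TK(\sigma)$.

The $v_j$ are affine in each sign. Thus, in each sign, $V^2$ and $Q$ are
polynomials of degree at most four with nonnegative quartic coefficient. A sign
and a standard Gaussian share their first three moments, and the Gaussian has
the larger fourth moment. Replacing the signs by Gaussians one at a time
therefore cannot decrease $\E V^2$ or $\E Q$. Wick's formula in each of the
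first $N-1$ modes now gives
\begin{equation}\label{eq:wick}
 \E V^2\le\sum_{\sigma:\ \sigma_N=12|34}\TX(\sigma)\TK(\sigma),\qquad
 \E Q\le\sum_{\sigma:\ \sigma_N=1234}\TX(\sigma)\TK(\sigma).
\end{equation}
The constant word in the first sum contributes $\|\TX\|_F^4=(\E V)^2$.

\emph{Step 3: every nonconstant word has $|\TX(\sigma)|\le\nu(\TX)^4$.}
After renumbering the four factors we may assume that $\sigma_1=12|34$. The set
$S=\{n:\sigma_n=\sigma_1\}$ is nonempty and proper. Put
$\mathbf M=\TX_S^T\TX_S$. Summing first over the modes in $S$ gives
\[
 \TX(\sigma)=\sum\mathbf M[L^1,L^2]\,\mathbf M[L^3,L^4],
\]
where the $L^k$ are multi-indices on the remaining modes that respect the
remaining letters. Those letters are $13|24$, $14|23$ or $1234$, so the pairs
$(L^1,L^2)$ and $(L^3,L^4)$ determine each other. By Cauchy--Schwarz,
$|\TX(\sigma)|\le\|\mathbf M\|_F^2\le\nu(\TX)^4$.

\emph{Step 4: add up the weights $\TK(\sigma)$.}
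A pairing is respected by $R^2$ quadruples in $[R]^4$. Two distinct letters are
both respected only by the $R$ constant quadruples. Hence, for CP,
$\TK(\sigma)=1/R$ for every nonconstant word. For TT, the same count for each of
$r_1,\dots,r_{N-1}$ gives $\TK(\sigma)=R^{-\#\{n<N:\ \sigma_n\ne\sigma_{n+1}\}}$.
Choosing the letters from right to left, we find the total weight of the
nonconstant words in \eqref{eq:wick}:
\[
 \begin{array}{c|cc}
  &\sigma_N=12|34&\sigma_N=1234\\ \hline
  \text{CP}&(3^{N-1}-1)/R&3^{N-1}/R\\
  \text{TT}&(1+2/R)^{N-1}-1&(3/R)(1+2/R)^{N-2}
 \end{array}
\]
The first column is at most $\eta$. The second is at most $3\eta/2$, since for
TT we have $\eta\ge(2/R)(1+2/R)^{N-2}$. Therefore
$\Var(V)+\E Q\le\frac52\eta\,\nu(\TX)^4$, and \eqref{eq:step1} proves
\eqref{eq:main}.

For the last assertion, apply \eqref{eq:main} to $t\TX/\|\TX\|_F$ for each real
$t$ and use L\'evy's theorem.
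\end{proof}

The next theorem shows that at fixed order nothing has been lost. It applies to
all regular inputs with $D\to\infty$.

\begin{theorem}\label{thm:iff}
Let $N$ be fixed and $\tau(\TX)\to0$. Then $W(\TX)\tod\Nor(0,1)$ if and only if
$\kappa(\TX)/R\to0$.
\end{theorem}
\begin{proof}
In both formats $\eta\le3^{N-1}/R$, so Theorem~\ref{thm:main} gives sufficiency.

Suppose that $\kappa(\TX)/R\not\to0$. Normalize $\|\TX\|_F=1$ and write
$W=W(\TX)$. Along a subsequence, $R$ is constant and $\kappa(\TX)$ is bounded
away from zero. Then $\TK$ is a fixed nonzero tensor. Since
$q_S(\TC)=q_S(\TX)q_S(\TK)$, we get $\kappa(\TC)\ge c$ for some constant $c>0$.
Also $\tau(\TC)\le\tau(\TX)\to0$.

Square \eqref{eq:form}, obtaining a sum over pairs of multi-indices $(J,L)$ with
coefficients $F(J,L)=\TC[J]\,\TC[L]$. Let $\Omega$ be the set of pairs that
differ in every coordinate, and let $H$ be their contribution. In the
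orthonormal basis of products of distinct signs, $H$ is the part of $W^2$ of
degree $2N$ and the constant part is $1$. Thus $\E W^4\ge1+\E H^2$.

Let $T_S$ exchange the coordinates of $J$ and $L$ in the modes $S$. Two pairs in
$\Omega$ give the same product of signs exactly when they are related by some
$T_S$, and this $S$ is unique. Hence
\[
 \E H^2=\sum_{S\subseteq[N]}\ \sum_{(J,L)\in\Omega}F(J,L)\,F(T_S(J,L)).
\]
Taken over all pairs, the inner sum would equal $q_S(\TC)$. The complement of
$\Omega$ is invariant under $T_S$, so by Cauchy--Schwarz its contribution has
modulus at most
\[
 \sum_{(J,L)\notin\Omega}F(J,L)^2
 \le\sum_{n=1}^N\ \sum_{J,L:\ j_n=l_n}\TC[J]^2\,\TC[L]^2\le N\tau(\TC).
\]
As $q_\emptyset(\TC)=q_{[N]}(\TC)=1$, we conclude that
$\E W^4\ge3+c-2^NN\tau(\TC)$. By Lemma~\ref{lem:kh}, $\E W^6$ is bounded, so
$W\tod\Nor(0,1)$ would force $\E W^4\to3$. This is impossible.
\end{proof}

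\begin{remark}
An input of CP or TT rank $\hat R$ has an unfolding of rank at most $\hat R$, so
$\kappa(\TX)\ge1/\hat R$. Inputs of small rank are the ones that the algorithms
of~\cite{VP} hash quickly. For regular inputs of fixed order and bounded rank
with $D\to\infty$, the projection is asymptotically normal exactly when
$R\to\infty$.
\end{remark}

\subsection{Tensorized E2LSH}

We now obtain the collision probabilities of CP-E2LSH and TT-E2LSH. This is the
corrected form of \cite[Theorems 5 and 7]{VP}.

\begin{theorem}\label{thm:e2lsh}
Let $r=\|\TX-\TY\|_F>0$. If $\eta\,\kappa(\TX-\TY)\to0$, then
$\Pr[g(\TX)=g(\TY)]-p(r)\to0$, uniformly in $w$.
\end{theorem}
\begin{proof}
Put $W=W(\TX-\TY)$. Averaging over $b$ gives
\begin{equation}\label{eq:coll}
 \Pr[g(\TX)=g(\TY)]=\E\,(1-r|W|/w)_+=\frac1w\int_0^w\Pr[\,|W|\le t/r\,]\,dt .
\end{equation}
With $\gamma$ in place of $W$, this is $p(r)$. Theorem~\ref{thm:main} gives
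$|W|\tod|\gamma|$. The distribution functions converge uniformly, because the
limiting one is continuous.
\end{proof}

\subsection{Tensorized Sign Random Projection}

For CP-SRP and TT-SRP we need the joint law of two projections. Since $\nu$ is a
norm, this requires no new calculation. The result corrects
\cite[Theorems 8--11]{VP}.

\begin{theorem}\label{thm:srp}
Let $\theta$ be the angle between $\TX$ and $\TY$, and suppose that
$\delta=\eta\max\{\kappa(\TX),\kappa(\TY)\}\to0$. Along any subsequence with
$\cos\theta\to\rho$,
\[
 \begin{bmatrix}W(\TX)\\ W(\TY)\end{bmatrix}\tod
 \Nor\left(\begin{bmatrix}0\\0\end{bmatrix},
 \begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\right).
\]
Along the whole sequence, $\Pr[h(\TX)=h(\TY)]-(1-\theta/\pi)\to0$.
\end{theorem}
\begin{proof}
For real $s,t$, let $\TZ=s\TX/\|\TX\|_F+t\TY/\|\TY\|_F$. Then
$\|\TZ\|_F^2=s^2+2st\cos\theta+t^2$ and
$\eta\,\nu(\TZ)^4\le(|s|+|t|)^4\delta\to0$. Inequality \eqref{eq:main} and
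L\'evy's theorem give the first assertion. The limit law puts no mass on the
coordinate axes, even when $\rho=\pm1$. Along the subsequence, the collision
probability therefore tends to its Gaussian value $1-\arccos(\rho)/\pi$. Every
subsequence has a further one on which $\cos\theta$ converges, which proves the
second assertion.
\end{proof}

\begin{remark}\label{rem:lsh}
For every $\epsilon>0$ there is an $\eta_0>0$ such that, when $\eta\le\eta_0$,
both collision formulas hold to within $\epsilon$ for all orders, dimensions,
widths and pairs of inputs. Otherwise, since $\kappa\le1$, a sequence of
violations with $\eta\to0$ would contradict Theorem~\ref{thm:e2lsh}
or~\ref{thm:srp}. Thus, for $r_1<r_2$ and small $\epsilon$, the function $g$ is
$(r_1,r_2,p(r_1)-\epsilon,p(r_2)+\epsilon)$-sensitive, and likewise $h$ for the
angular distance. For TT we have $\eta\le e^{2N/R}-1$, so $R=O_\epsilon(N)$
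suffices. With mode dimension $d$, one hash function then takes
$O(NdR^2)=O_\epsilon(dN^3)$ space.
\end{remark}

\subsection{The rank needed in the worst case}

Call a sequence of pairs $(N,R)$ \emph{universal} if $W(\TX)\tod\Nor(0,1)$ for
every choice of dimensions and inputs. The following theorem shows that the TT
condition $\eta\to0$ is exact, and finds the correct exponential rate for CP.
Let $\lambda=\exp\E[\gamma^2\log\gamma^2]\approx2.07$.

\begin{theorem}\label{thm:rank}
\textup{(a)} For TT, a sequence is universal if and only if $R/N\to\infty$.

\textup{(b)} For CP with $N\to\infty$, a sequence is universal if $R\ge\mu^N$
for a constant $\mu>\lambda$. It is not universal if $R\le\mu^N$ for a constant
$\mu<\lambda$.
\end{theorem}
\begin{proof}
Both negative statements use the all-ones tensor with mode dimension $d$. For
fixed $N$ and $R$, as $d\to\infty$, the sums $d^{-1/2}\sum_i\mathbf a_r^{(n)}[i]$
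and the entries of $d^{-1/2}\sum_i\mathbf G^{(n)}_i$ tend to independent standard
Gaussians. Let $W_\infty$ be the resulting limit of $W=W(\TX)$. Since
$\E W^2=1$, absolute moments of order $p<2$ converge whenever $W$ converges in
distribution. We may choose $d$ as large as we wish for each term of the
sequence. So universality implies
\begin{equation}\label{eq:nec}
 \E|W_\infty|^p\to m_p\qquad\text{for every }0<p<2 .
\end{equation}

(a) If $R/N\to\infty$, then $\eta\to0$ and Theorem~\ref{thm:main} applies.
Conversely, by rotation invariance, $W_\infty$ is distributed as $\gamma$ times
$N-1$ independent copies of $\chi_R/\sqrt R$. Here $\chi_R$ is the length of a
standard Gaussian vector in $\R^R$. The mean of $\chi_R/\sqrt R$ is less than
$1$, and it equals $1-1/(4R)+O(R^{-2})$ by Stirling's formula. It is therefore at
most $e^{-c/R}$ for an absolute $c>0$. Hence
$\E|W_\infty|\le m_1e^{-c(N-1)/R}$, and \eqref{eq:nec} forces $R/N\to\infty$.

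(b) Put $L_p=R^{1-p/2}m_p^N$ and $\psi(p)=\log m_p+(1-p/2)\log\mu$. Then
$\psi(2)=0$ and $\psi'(2)=\frac12\log(\lambda/\mu)$.

If $\mu>\lambda$, choose $p>2$ with $\psi(p)<0$, so that
$L_p\le e^{N\psi(p)}\to0$. For any input, $W=R^{-1/2}\sum_r\xi_r$, where the
$\xi_r$ are independent normalized rank-one projections. By Lemma~\ref{lem:kh},
$\sum_r\E|R^{-1/2}\xi_r|^p\le L_p$, and Lyapunov's theorem gives
$W\tod\Nor(0,1)$.

If $\mu<\lambda$, choose $0<p<2$ with $\psi(p)<0$, so that again
$L_p\le e^{N\psi(p)}\to0$. Now $W_\infty=R^{-1/2}\sum_r\zeta_r$, where the
$\zeta_r$ are independent products of $N$ Gaussians. Conditioning on their
moduli and using Jensen's inequality gives
\[
 \E|W_\infty|^p\le R^{-p/2}\,\E\Big(\sum_r\zeta_r^2\Big)^{p/2}
 \le R^{-p/2}\sum_r\E|\zeta_r|^p=L_p\to0 .
\]
So \eqref{eq:nec} fails.
\end{proof}

\subsection{Random inputs}\label{sec:random}

The second moment hypothesis of the Claim might be read as describing random
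data. That reading alone does not repair it, since the all-ones tensor has
i.i.d.\ entries. If the entries are also centred, the CP statement holds for all
$N$ and $R$. Here the probability is over both the data and the projection, so
this is an average-case statement and does not give the LSH property.

\begin{theorem}\label{thm:random}
Let the pairs $(\TX[I],\TY[I])$ be independent of $\TP$ and i.i.d., with a fixed
centred law of finite covariance matrix $\boldsymbol\Sigma$. Assume that
$D\to\infty$ for CP, or that $\sum_n1/d_n\to0$ for TT. Then
\[
 D^{-1/2}\big(\langle\TP,\TX\rangle,\langle\TP,\TY\rangle\big)
 \tod\Nor(\mathbf 0,\boldsymbol\Sigma).
\]
In particular, $W(\TX)\tod\Nor(0,1)$ if $\boldsymbol\Sigma[1,1]>0$.
\end{theorem}
\begin{proof}
Condition on $\TP$. By Lindeberg's theorem for weighted i.i.d.\ sums, it suffices
to show that $U=\|\TP\|_F^2/D\to1$ and $\max_I|\TP[I]|/\sqrt D\to0$ in
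probability. We have $\E U=1$, so it is enough that $\Var(U)\to0$ and
$D^{-2}\sum_I\E\,\TP[I]^4\to0$.

For CP, each entry is a normalized sum of independent signs, so
$\E\,\TP[I]^4\le3$. Also
\[
 U=1+\frac2{RD}\sum_{r<s}\prod_{n=1}^N
 \langle\mathbf a^{(n)}_r,\mathbf a^{(n)}_s\rangle .
\]
The products are uncorrelated and have variance $D$, so $\Var(U)\le2/D$.

For TT, Lemma~\ref{lem:kh} gives $\E\,\TP[I]^4\le3^N=o(D)$. Apply the Gaussian
replacement and Wick's formula to $\|\TP\|_F^4$, as in Step~2 of
Theorem~\ref{thm:main}. Each word $\sigma\in\Pi^N$ has weight $\TK(\sigma)\le1$.
Among the quadruples $(i,i,i',i')$ in mode $n$, all $d_n^2$ respect $12|34$, and
$d_n$ respect each of the other two pairings. Thus
$\E\|\TP\|_F^4\le\prod_n(d_n^2+2d_n)$, and
$\Var(U)\le\prod_n(1+2/d_n)-1\to0$.

The last assertion follows from the law of large numbers for $\|\TX\|_F^2/D$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

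The normality theorems of~\cite{VP} are false as stated, but the hash families
proposed there are locality-sensitive once the rank is large enough. The upper
bound \eqref{eq:vp} on the rank should be replaced by the condition
$\eta\,\kappa\to0$. With this change, all eight statements follow from
inequality \eqref{eq:main}, and for regular inputs of fixed order no weaker
condition gives normality. To reproduce the Gaussian law on every input, the TT
rank needs to grow only faster than $N$, whereas the CP rank must grow
exponentially. We leave open which individual inputs have a normal limit when
$N$ grows, and what happens for CP when $R^{1/N}\to\lambda$.

\end{document}
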